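# The Limits of Learned Termination in Linear-Gaussian Outcome-Driven Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-driven reinforcement learning replaces a fixed discount factor with a variational termination probability that may depend on the state and action. With linear-Gaussian dynamics, a Gaussian action prior and a fixed termination time, its variational problem is solved by a Riccati recursion. We determine how much of this tractability survives when termination is learned. We score a controller by one plus its KL divergence to the outcome-conditioned posterior, and optimize over controllers that terminate within $N$ steps with probability at least $1/2$. In every dimension, the best fixed termination time is within a factor $O(N^2)$ of the optimum. When the dimension is part of the input, approximating the optimum within $N^{2-\varepsilon}$ is PSPACE-hard for every $\varepsilon>0$. This holds for known, fully observed, time-invariant, nilpotent dynamics with one unconstrained scalar action. Unless PSPACE = MA, efficiently simulable policies of polynomial size cannot attain the ratio $N^{2-\varepsilon}$ on all tasks, however they are trained.

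## 1 Introduction

Specifying a desired outcome is often easier than designing a reward. Rudner et al. [16] turn such a specification into a control objective by conditioning a trajectory model on the outcome and approximating the posterior variationally. They begin with a warm-up in which the outcome occurs at a prescribed time, and then infer that time as well. The second step produces the distinctive feature of their Outcome-Driven Actor–Critic (ODAC): a learned, state-dependent discount factor.

Linear-Gaussian dynamics are the basic continuous example. There, Rudner et al. observe that the fixed-time objective is convex. One might hope to extend this observation to an efficient algorithm, or at least a good approximation, for the full problem. The only new decision is a single bit per step, and once it is set the episode ends.

We show that, in the worst case, the warm-up is essentially the best that an efficient method can do. Learned termination can improve on it by a factor quadratic in the horizon, and by no more. Guaranteeing any smaller exponent is PSPACE-hard.

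**Contributions.** For linear-Gaussian tasks with a Gaussian action prior, we prove that an affine policy with a fixed termination time is a $368N^2$-approximation to every nonlinear, history-dependent controller with median duration at most $N$ (Theorem 1). Our main result is a matching $N^{2-\varepsilon}$ hardness bound in unbounded dimension (Theorem 2). It uses no partial observation, unknown parameters, or constraints on states or actions. It also gives a conditional lower bound on the size of the actor (Corollary 2), and it applies to unregularized linear-quadratic-Gaussian (LQG) control with stopping (Remark 2).

## 2 Preliminaries

**Linear-Gaussian Tasks.** A task $(A,B,s_0,g,\gamma)$ has dynamics

$$s_{t+1}=As_t+Ba_t+w_t,\qquad w_t\sim\mathcal N(0,I_d)\ \text{independent}.$$

The action prior is $\mathcal N(0,I)$, and the time prior is $p_T(t)=(1-\gamma)\gamma^t$ for $t\ge0$. Other nondegenerate covariances reduce to these by a change of coordinates. We write $\varphi$ for a standard Gaussian density.

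The likelihood of the outcome $g$ is $p_d(g\mid s_t,a_t)=\varphi(R_t)$, where

$$R_t=As_t+Ba_t-g$$

is the *residual*. Let $p$ be the prior law of $(T,a_0,s_1,\dots,s_T,a_T)$. The outcome-conditioned posterior is

$$p^g=e^{J_g-|R_T|^2/2}\,p,\qquad J_g=-\log\mathbb E_p\,e^{-|R_T|^2/2}\ge0 .$$

**Controllers.** A *controller* consists of a policy and a termination rule. At time $t$, the policy draws $a_t$ from a density $\pi_t$ that may depend on the history. The rule then draws a bit $\Delta_{t+1}$, whose law $q_{\Delta_{t+1}}$ may depend on the history and on $a_t$. The first $t$ with $\Delta_{t+1}=1$ is $T$, which must be finite almost surely. We identify a controller with the law $q$ of its stopped trajectory. In proofs, we let the policy keep running after $T$.

A controller is *stationary* if its policy depends only on $s_t$ and its rule only on $(s_t,a_t)$. Theorem 1 of [16] is written for a termination law that depends on time alone. The update in their Proposition 2 depends on the state, and their Algorithm 2 uses the state and action. Our definition includes all three.

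**The Variational Problem.** The objective is

$$D(q)=\mathrm{KL}(q\,\|\,p^g)=J(q)-J_g,\qquad J(q)=\mathrm{KL}(q\,\|\,p)+\tfrac12\mathbb E_q|R_T|^2. \tag{1}$$

With $p_\Delta=\mathrm{Bernoulli}(1-\gamma)$, the chain rule gives

$$J(q)=\mathbb E_q\sum_{t\le T}\Big[\mathrm{KL}(\pi_t\|\varphi)+\mathrm{KL}(q_{\Delta_{t+1}}\|p_\Delta)+\tfrac12q_{\Delta_{t+1}}(1)\,|R_t|^2\Big]. \tag{2}$$

Thus $-J-\frac d2\log2\pi$ is the outcome-driven value of [16].

Let $\mathcal Q_N$ be the set of controllers with $q(T<N)\ge1/2$. Let $D_t$ be the least divergence of a controller with $T\equiv t$. We compare

$$\mathrm{OPT}_N=\inf_{q\in\mathcal Q_N}\big(1+D(q)\big)\qquad\text{and}\qquad \mathrm{FIX}_N=\min_{t<N}\,(1+D_t).$$

The added $1$ keeps ratios meaningful when the divergence is close to zero. In computational statements, the task is rational and $N$ is written in unary.

## 3 The Value of Learned Termination

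We first give an example in which state-dependent termination gains a factor of order $N^2$. We then show that no task allows a larger gain.

### 3.1 Warm-up: Waiting for a Favorable State

**Proposition 1.** *For every $N\ge4$ and $\gamma\in(0,1)$, there is a task with $d=2$ on which every controller whose termination time is independent of the trajectory has $1+D(q)\ge\frac{N^2}{17}\mathrm{OPT}_N$.*

*Proof.* See Appendix A.1.

In this example the residuals are fresh scalar Gaussians. Waiting about $N$ steps finds one that is $N$ times smaller than usual, and the log-likelihood squares this gain.

### 3.2 Fixed Termination Times as an Approximation Algorithm

A general controller can do more than wait. It can use nonlinear feedback to steer toward whichever termination time looks most promising. This does not raise the exponent.

**Theorem 1.** *For every task and every $N\ge1$,*

$$\mathrm{OPT}_N\le\mathrm{FIX}_N\le368\,N^2\,\mathrm{OPT}_N .$$

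*The value $\mathrm{FIX}_N$ is attained by a time-varying Gaussian policy whose mean is affine in the state. Such a controller and its cost $J$ can be computed, to additive accuracy $2^{-k}$ in the objective, in time polynomial in $k$ and the input length.*

*Proof.* See Appendix A.1.

The proof conditions on one termination time and replaces the conditional trajectory law by a Gaussian with the same moments. Conditioning on an event of probability $1/N$ distorts the noise by at most $\log N$ nats. Restoring the true noise then costs a factor of order $e^{2\log N}$.

**Remark 1.** If $T<N$ always and $T$ is independent of the trajectory, then $D(q)\ge\min_{t<N}D_t-\log N$ (Appendix A.1). The quadratic gain therefore requires termination to react to the trajectory.

## 4 The Hardness of Learned Termination

### 4.1 A Matching Lower Bound

Proposition 1 limits one family of controllers. The next result limits every efficient algorithm.

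**Theorem 2.** *Fix $\varepsilon>0$ and a rational $\gamma\in(0,1)$. Given a task with this $\gamma$, a horizon $N$ and a number $\beta\geq1$, it is PSPACE-hard to distinguish between the following cases.*

1. *Some stationary controller in $\mathcal Q_N$ has $1+D(q)\le1+J(q)\le\beta$.*
2. *Every controller, whatever its duration, has $J(q)\ge D(q)\ge N^{2-\varepsilon}\beta$.*

*This holds even if the action is scalar, $A$ is nilpotent, $d\le3N$, and $A,B,s_0,g$ have integer entries of magnitude at most $N^6$.*

*Proof.* See Appendices A.2 and A.3.

The exponent constrains the design of the reduction. To gain almost $N^2$, the controller should have only one large random coordinate of the residual to match. Time invariance adds a difficulty: a filter that reads noise at one time also reads noise at every other time.

We therefore encode an entire interactive proof in one scalar Gaussian signal. The controller's early actions open a collection of intervals, and it can later terminate cheaply if the signal lies in an open interval. An accepting transcript that reports the verifier's coins truthfully opens intervals covering the signal's whole typical range. A violated clause, or a misreported coin outside a small tolerance, leaves a hole.

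**Corollary 1.** *The optimal cost $\inf_{q\in\mathcal Q_N}(1+J(q))$ can be approximated within a factor $O(N^2)$ in polynomial time. For every $\varepsilon>0$, approximating either this cost or $\mathrm{OPT}_N$ within $N^{2-\varepsilon}$ is PSPACE-hard.*

*Proof.* Adding $J_g\ge0$ to both quantities in Theorem 1 preserves its inequalities. For hardness, apply Theorem 2 with $\varepsilon/2$. ∎

### 4.2 Consequences for Actor–Critic Methods

Hardness of optimization leaves open whether a small, good actor exists and is merely difficult to find. The reduction addresses this too.

**Definition 1.** *An encoding of policies by binary strings is* simulable *if, given a task, a string, $N$ and $k$, a randomized algorithm can sample the first $N$ states and actions, rounded down to $k$ binary places, with total variation error at most $0.01$. Its running time must be polynomial in $k$ and the input length.*

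Rational affine Gaussian policies are simulable. So are finite-precision networks that output the mean and a positive variance of a Gaussian action. In both cases, conditional densities are at most $2^{\mathrm{poly}}$, so sampling to polynomially many bits changes a rounding only with negligible probability.

**Corollary 2.** *Fix $\varepsilon>0$ and a simulable encoding. Suppose that every task and horizon $N$ admit a controller with $1+D(q)=O(N^{2-\varepsilon})\,\mathrm{OPT}_N$ whose policy has an encoding of polynomial length. Then $\mathrm{PSPACE}=\mathrm{MA}$, and the polynomial hierarchy collapses.*

*Proof.* See Appendix A.4.

The corollary places no restriction on the critic, the termination rule or the training time.

**Remark 2.** The gap in Theorem 2 persists in two variants (Appendix A.4).

- The implementation of ODAC caps the continuation probability at $\gamma$. The theorem holds under this cap if we take $\gamma=1-N^{-3}$ in place of a fixed $\gamma$.
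- The same instances give the same gap for the unregularized cost $\mathbb E\big[\sum_{t\le T}(1+a_t^2)+\frac12|R_T|^2\big]$.

## 5 Related Work

The closest work is Rudner et al. [16], whose objective we study. It builds on planning as inference [3] and on inference over trajectories of unknown length [10]. Movement duration is optimized by approximate inference in [15]. Searching over fixed horizons with a Riccati recursion is a known method for deterministic systems [19]. The new content of Theorem 1 is its guarantee against adaptive termination.

Control with discretionary stopping has a long history, including a number of explicitly solved models; see [9] and its references. Chatterjee and Doyen [7] prove Positivity-hardness for finite Markov chains with a state-independent stopping law of prescribed mean.

Hardness results for linear control are surveyed in [5]. Later ones concern sensor selection [20], static output feedback [1] and succinctly described systems [17]. By contrast, many fully observed extensions of linear-quadratic control remain tractable [4]. We know of no earlier PSPACE-hardness result, or tight approximation exponent, for explicitly given, fully observed LQG control with stopping.

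Our reduction starts from Shamir's theorem [18]. Using games against nature to prove hardness of stochastic optimization goes back to Papadimitriou [14]. Condon et al. [8] developed the method for approximation, and Lusena et al. [13] give related results for partially observed MDPs. Our contribution is the encoding of such a game in one Gaussian signal of a time-invariant system.

Without control, the $N^2$ scale for the minimum of $N$ nonnegative Gaussian quadratics follows from small-ball estimates such as [6]. Related stopping problems with independent costs are studied in [12]. Lemma 1 is a coarse combination of the Gaussian reversal and relaxed triangle inequalities of Zhang et al. [22], the latter sharpened by Xiao et al. [21]. Lemma 2 is the standard occupation-measure argument [2], and the fixed-time recursion is standard in control as inference [11]. We include proofs of these tools for completeness.

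## 6 Conclusion

For linear-Gaussian outcome-driven inference with a Gaussian action prior, the best polynomial-time approximation exponent in the horizon is two, unless P = PSPACE. The fixed-time warm-up attains it.

This is a worst-case statement. The hard tasks have dimension proportional to $N$, polynomially large gains and a large threshold $\beta$. They do not concern tabular policy iteration or the benchmarks of [16]. Whether better ratios are possible in fixed dimension, or when $\|A\|\le1$, remains open.

# Supplementary Material

## Appendix A: Proofs & Derivations

### A.1 Fixed and Learned Termination Times

**Proof of Proposition 1.** Write the state as $(e,z)$. Take $A(e,z)=(0,\rho e)$, $B=0$, $s_0=(1,0)$ and $g=0$. Then $|R_t|^2=\rho^2e_t^2$, where $e_0=1$ and $e_1,e_2,\dots$ are independent standard normals. A termination time independent of the trajectory has $J\ge\rho^2/2$. Keeping only the term $T=1$ in the definition of $J_g$ gives

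$$J_g\le-\log p_T(1)+\tfrac12\log(1+\rho^2).$$

Now follow the action prior and terminate at the first $t\ge1$ with $|e_t|\le4/N$. Each step succeeds with probability at least $1.9/N$, so $q(T\ge N)\le(1-1.9/N)^{N-1}<1/2$. This controller has

$$J\le8\rho^2/N^2+\mathbb E[-\log p_T(T)].$$

The last term is finite and independent of $\rho$. As $\rho\to\infty$, the ratio of the resulting bounds on $1+D$ tends to $N^2/16$. ∎

**Proof of Theorem 1.** The first inequality is immediate. For the second, fix $q\in\mathcal Q_N$ with $D(q)<\infty$. Put $q_t=q(T=t)$ and $r_t=p^g(T=t)$.

On $\{T=t\}$, describe the trajectory by $x=(a_0,w_0,\dots,w_{t-1},a_t)$. Let $\nu_t$ and $p_t^g$ be its conditional laws under $q$ and $p^g$. The law $p^g_t$ is a nondegenerate Gaussian. With $\delta_t=\mathrm{KL}(\nu_t\|p^g_t)$, the chain rule gives

$$D(q)=\sum_{t:\,q_t>0}q_t\Big(\log\frac{q_t}{r_t}+\delta_t\Big). \tag{A.1}$$

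*Matching moments.* Fix $t$ with $q_t>0$. Since $\delta_t<\infty$, the law $\nu_t$ has a density. It also has finite second moments, because

$$\lambda\,\mathbb E_{\nu_t}|x|^2\le\delta_t+\log\mathbb E_{p_t^g}e^{\lambda|x|^2}<\infty$$

for small $\lambda>0$. Let $\nu$ be the nondegenerate Gaussian with the same mean and covariance. Quadratic polynomials have equal expectations under $\nu$ and $\nu_t$. Hence

$$\mathrm{KL}(\nu\|p^g_t)=\mathbb E_{\nu_t}\log\frac{\nu}{p_t^g}=\delta_t-\mathrm{KL}(\nu_t\|\nu)\le\delta_t. \tag{A.2}$$

*Restoring the noise.* Define

$$\hat q(x)=\prod_{k\le t}\nu(a_k\mid\text{past})\prod_{k<t}\varphi(w_k),\qquad \bar q(x)=\prod_{k\le t}\pi_k(a_k\mid\text{past})\prod_{k<t}\varphi(w_k),$$

where "past" means the preceding entries of $x$. Past noise can be recovered from the history, so the nondegenerate Gaussian $\hat q$ is the law of a controller with $T\equiv t$. The law $\bar q$ is that of the original policy with termination ignored, so $\nu_t\le\bar q/q_t$.

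The function

$$f=\log\frac{\nu}{\hat q}=\sum_{k<t}\log\frac{\nu(w_k\mid\text{past})}{\varphi(w_k)}$$

is a quadratic polynomial. Moreover, $\bar q\,e^f$ is a product of successive conditional densities, so it integrates to one. By Jensen's inequality,

$$\mathrm{KL}(\nu\|\hat q)=\mathbb E_{\nu_t}f\le\log\mathbb E_{\nu_t}e^f\le\log(1/q_t). \tag{A.3}$$

Lemma 1, with (A.2) and (A.3), gives $1+\mathrm{KL}(\hat q\|p^g_t)\le22q_t^{-2}(1+\delta_t)$. Since $\log(1/r_t)\le\log^+(q_t/r_t)+q_t^{-2}$, we obtain

$$1+D_t\le1+\log\frac1{r_t}+\mathrm{KL}(\hat q\|p^g_t)\le23\,q_t^{-2}\Big(1+\delta_t+\log^+\frac{q_t}{r_t}\Big).$$

*Choosing the time.* Multiply by $q_t^3$ and sum over $t<N$. Using (A.1) and $\sum_tq_t\log^+(r_t/q_t)\le\sum_tr_t=1$,

$$\mathrm{FIX}_N\sum_{t<N}q_t^3\le23\,(2+D(q))\le46\,(1+D(q)).$$

Since $\sum_{t<N}q_t\ge1/2$, convexity gives $\sum_{t<N}q_t^3\ge1/(8N^2)$. This proves the inequality.

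*Computation.* For $T\equiv t$, set $Q_t(s,a)=\frac12|As+Ba-g|^2$ and recurse:

$$\Psi_k(s)=-\log\int\varphi(a)e^{-Q_k(s,a)}\,da,\qquad Q_{k-1}(s,a)=\mathbb E\,\Psi_k(As+Ba+w).$$

By the Gibbs variational principle and backward induction, the policy $\pi_k\propto\varphi e^{-Q_k}$ is optimal. Its cost is $J=\Psi_0(s_0)-\log p_T(t)$. All these functions are convex quadratics, so the policy is affine Gaussian.

Up to a constant, $\Psi_k$ is the value of the noise-free least-squares problem $\min\frac12\sum_{j=k}^t|a_j|^2+\frac12|R_t|^2$. Its nonconstant coefficients are therefore rationals of polynomial bit length. Its constant term is a sum of such rationals and log-determinants of rational matrices. Comparing the $N$ costs to the required accuracy takes polynomial time and does not require $J_g$. ∎

**Proof of Remark 1.** If $T$ is independent of the trajectory, each $\nu_t$ is itself the law of a fixed-time controller. Hence $\log(1/r_t)+\delta_t\ge D_t$. Substitute this in (A.1) and use $\sum_{t<N}q_t\log q_t\ge-\log N$. ∎

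### A.2 Encoding a Game in One Gaussian Signal

**The game.** Every PSPACE language has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [18]. Let the prover finish by supplying the gate values of the verifier's circuit. This gives a polynomial-time reduction to the following game.

We are given a 3-CNF formula $\Phi$ in $x_1,\dots,x_n\in\{\pm1\}$ and a set $C\subseteq\{1,\dots,n\}$. The variables are set in order. Those indexed by $C$ are fair coins, and a player who sees the earlier values sets the others.

- In a *yes-instance*, some deterministic strategy always satisfies $\Phi$.
- In a *no-instance*, every strategy, deterministic or randomized, satisfies $\Phi$ with probability at most $1/2$.

By adding unused variables, we may assume that $\Phi$ has at most $n$ clauses and that $n$ exceeds any constant depending on $\varepsilon$ and $\gamma$. All estimates below are for such $n$.

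**Parameters.** Let $c=\lceil32/\varepsilon\rceil$ and

$$G=n^{2c},\quad W=n^{10}G,\quad U=n^{10}W,\quad H=4U,\quad N=8U,$$

$$b=n^{-2},\qquad\eta=n^{-4},\qquad\kappa=n^{-6}.$$

**The signal.** Two state coordinates, $\xi_t$ and $\zeta_t$, will be fresh independent standard normals at each $t\ge1$. We set them to zero for $t\le0$, and set $a_t=0$ for $t<0$.

The triangular kernel $K^L_j=L^{-3/2}\max(0,L-|j-L|)$ is supported on $0<j<2L$ and satisfies

$$\sum_j(K^L_j)^2\in[2/3,1],\qquad\sum_j(K^L_{j+1}-K^L_j)^2=2/L^2. \tag{A.4}$$

Define

$$v_t=\sum_jK^W_j\xi_{t-j},\qquad u_t=\sum_jK^U_j\zeta_{t-j},\qquad z_t=u_t+\eta\,v_{t-3U}.$$

Put $u=u_{3U}$, and put $V_k=v_{2Wk}$ for the *slots* $k=1,\dots,3n$. These are independent centered Gaussians with variances in $[2/3,1]$. The $V_k$ are known by time $6nW\le U$, whereas $u$ is independent of the history through time $U$.

For each variable $i$, define two slots, a coin and a decision time:

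$$k(i,+1)=3i-2,\qquad k(i,-1)=3i-1,$$

$$\chi_i=\operatorname{sign}\big(V_{k(i,+1)}-V_{k(i,-1)}\big),\qquad h_i=2W(3i-1)+i.$$

We use $\operatorname{sign}(0)=1$. The coin $\chi_i$ depends only on $\xi_t$ for $6W(i-1)<t<2W(3i-1)$. It is therefore known at time $h_i$ and independent of the history through $a_{h_{i-1}}$. Also $h_i\equiv i\pmod n$.

Any policy defines *declared values* $x_i=\operatorname{sign}(a_{h_i})$. Its *induced play* is $x'$, where $x'_i=\chi_i$ for $i\in C$ and $x'_i=x_i$ otherwise. Each coin in $x'$ is fair conditionally on the preceding entries. Hence $x'$ is distributed as a play of the game under a randomized strategy.

**Exits.** There is one *test* for each clause and one for each $i\in C$. Number these at most $2n$ tests, and give test $j$ the location $\theta_j=j/(2n)$.

An *exit* consists of a slot, a closed interval and at most one required literal. We create three kinds.

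1. *Free exits.* These have slot $1$ and no literal. Their intervals are the components of $[-2n,2n]\setminus\bigcup_j(\theta_j-2b,\theta_j+2b)$, together with $[0,0]$.
2. *Clause exits.* If test $j$ is a clause, each of its literals gets an exit that requires that literal. It has slot $1$ and interval $[\theta_j-4b,\theta_j+4b]$.
3. *Coin exits.* If test $j$ belongs to $i\in C$, each $\sigma\in\{\pm1\}$ gets two exits that require $x_i=\sigma$. One has slot $k(i,\sigma)$ and interval $[\theta_j-\kappa,\theta_j+4b]$. The other has slot $k(i,-\sigma)$ and interval $[\theta_j-4b,\theta_j+\kappa]$.

Number the exits by $o\le10n$. If exit $o$ has slot $k$ and interval $[\lambda,\lambda']$, give it the times and targets

$$t=3U+2Wk+n(2Go+\ell),\qquad m_t=\lambda+(\lambda'-\lambda)\ell/G,\qquad\ell=0,\dots,G.$$

Thus the target sweeps across the interval. The offsets $n(2Go+\ell)$ are at most $21n^2G<W$. All these times are therefore distinct multiples of $n$, smaller than $3U+7nW<H$. Let $\mathcal T$ be the set of these times, and put $m_t=0$ outside $\mathcal T$.

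**The ideal residual.** For $t\ge0$, let $y_t$ be the vector with the following coordinates:

- a *gate* coordinate $\mathbf 1[t\notin\mathcal T]$;
- a *signal* coordinate $z_t-m_t$;
- for each $t'\in\mathcal T$ whose exit requires $x_i=\sigma$, a *literal* coordinate $a_{t-t'+h_i}-\sigma\mathbf 1[t=t']$.

**A regularity event.** Let $\mathcal E$ be the event that $|u|\le n$, that $|V_k|\le n$ for every slot, and that

$$|u_{t+1}-u_t|\le n/U,\qquad|v_{t+1}-v_t|\le n/W\qquad(0\le t<H).$$

By (A.4) and a union bound, $\Pr(\mathcal E^c)\le4Ne^{-n^2/4}$. This is smaller than every inverse polynomial in $n$.

On $\mathcal E$, each time $t$ of an exit with slot $k$ satisfies

$$|z_t-(u+\eta V_k)|\le\frac{7n^2W}{U}+\frac{21n^3G}{W}\le\kappa,\qquad|z_t-u|\le\kappa+\eta n\le\frac b2. \tag{A.5}$$

**Proposition 2 (Completeness).** *In a yes-instance, let $x$ be the play of a winning strategy against the coins $\chi_i$. Put $\bar a_{h_i}=x_i$, and put $\bar a_t=0$ at all other times. Let $\bar y_t$ be the ideal residual for these actions. Then $|\bar y_t|\le|z_t|+4n$ for all $t$. On $\mathcal E$, some $t\in\mathcal T$ has $|\bar y_t|\le5n/G$.*

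*Proof.* For each pair $(i,i')$, at most one $t'$ satisfies $t-t'+h_i=h_{i'}$. So at most $n^2$ literal coordinates read a nonzero action. Together with $|m_t|\le2n$, this gives the first claim.

Now assume $\mathcal E$. We first find an exit whose literal, if any, is true and whose interval contains $z_t$ at all of that exit's times.

If $|u-\theta_j|\ge3b$ for every $j$, then $[u-b,u+b]$ lies in one free interval, and (A.5) shows that this exit works.

Otherwise $|u-\theta_j|<3b$ for some $j$, and so $|z_t-\theta_j|\le4b$ throughout $\mathcal T$. If test $j$ is a clause, take the exit of a true literal. If it belongs to $i\in C$, put $\sigma=\chi_i=x_i$. Since $V_{k(i,\sigma)}\ge V_{k(i,-\sigma)}$, at least one of

$$u+\eta V_{k(i,\sigma)}\ge\theta_j,\qquad u+\eta V_{k(i,-\sigma)}\le\theta_j$$

holds. By (A.5), the corresponding coin exit works.

Along the sweep of the chosen exit, $z_t-m_t$ starts nonnegative and ends nonpositive. Consecutive values differ by at most $4n/G+2n^2/W\le5n/G$. So $|z_t-m_t|\le5n/G$ at some time $t$ of the sweep.

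At this time the gate coordinate vanishes, as does the literal coordinate indexed by $t$, if there is one. For $t'\ne t$, the time $t-t'+h_i$ is congruent to $i$ modulo $n$ but differs from $h_i$. It is thus not a decision time, and the remaining literal coordinates vanish too. ∎

**Proposition 3 (Soundness).** *Suppose that the induced play of a policy satisfies $\Phi$ with probability at most $3/4$. Then, with probability at least $\kappa/150$, we have $|y_t|\ge\kappa$ for every $t\ge0$.*

*Proof.* Let $F$ be the event that $x'$ falsifies $\Phi$, that all $|V_k|\le n$, and that

$$\eta\,|V_{k(i,+1)}-V_{k(i,-1)}|\ge8\kappa\qquad\text{for all }i. \tag{A.6}$$

Each difference has variance at least $4/3$, so (A.6) fails with probability at most $6/n$. Hence $\Pr(F)\ge1/5$.

On $F$, either $x$ falsifies a clause or $x_i\ne\chi_i$ for some $i\in C$. Let $j$ be the first test that fails in this sense, and put

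$$u^*=\begin{cases}\theta_j&\text{for a clause},\\ \theta_j-\frac\eta2\big(V_{k(i,+1)}+V_{k(i,-1)}\big)&\text{for the coin }i.\end{cases}$$

Both $F$ and $u^*$ are determined by time $U$, so they are independent of $u$. On $F$ we have $|u^*|+\kappa\le2$, and the density of $u$ on $[-2,2]$ exceeds $0.019$. Therefore

$$\Pr\big(F\cap\mathcal E\cap\{|u-u^*|\le\kappa\}\big)\ge\tfrac15\cdot0.038\,\kappa-\Pr(\mathcal E^c)\ge\kappa/150.$$

Work on this event. Outside $\mathcal T$, the gate coordinate equals $1$. On $\mathcal T$, (A.5) and $|u-\theta_j|\le\kappa+\eta n\le b/2$ give $|z_t-\theta_j|\le b$.

The intervals of free exits and of other tests are at distance at least $2b$ from $\theta_j$. At their times, the signal coordinate has magnitude at least $b$.

At the times of an exit whose literal is false under $x$, a literal coordinate has magnitude $|a_{h_i}-\sigma|\ge1$. If test $j$ is a clause, this covers all remaining exits.

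If test $j$ is a coin, two exits remain, namely those with $\sigma=x_i=-\chi_i$. By (A.6) and the choice of $u^*$,

$$u+\eta V_{k(i,\sigma)}\le\theta_j-3\kappa,\qquad u+\eta V_{k(i,-\sigma)}\ge\theta_j+3\kappa.$$

By (A.5), we have $z_t\le\theta_j-2\kappa$ at the times of the first exit and $z_t\ge\theta_j+2\kappa$ at those of the second. In both cases $z_t$ misses the interval by at least $\kappa$. ∎

### A.3 Realization as a Time-Invariant Task

**Proof of Theorem 2.** Put $\rho=N^3$. We use only that $N^{-3}\le\gamma\le1-N^{-3}$. In particular, $-\log p_T(t)\le N^2$ for $t<N$.

*The task.* Define

$$\bar X_t=\big(\xi_{t-j},\ \zeta_{t-j},\ a_{t-j},\ \mathbf 1[j=t+1]\big)_{j=1}^H.$$

Every delay in the definition of $y_t$ lies between $1$ and $H$, and every $t'\in\mathcal T$ is smaller than $H$. Hence, for all $t\ge0$,

$$y_t=e_0+\Gamma\bar X_t,$$

where $e_0$ is the unit vector of the gate coordinate and $\Gamma$ is a fixed matrix. Since $|\mathcal T|\le10n(G+1)$,

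$$\|\Gamma\|_F^2\le2+(4n^2+3)|\mathcal T|\le N.$$

The state has three blocks. Every coordinate receives independent unit noise at every step, in addition to the following updates.

- The two *sources* $\xi,\zeta$ have zero rows in $A$ and $B$.
- The *memory* $X$ consists of four delay lines of length $H$. In each, cell $j+1$ receives the previous content of cell $j$. The four first cells receive $\rho\xi_t$, $\rho\zeta_t$, $\rho a_t$ and $0$.
- The *output* block receives $\rho\Gamma X_t$.

The initial state is zero, except that the first cell of the fourth line holds $\rho$. This pulse serves as a clock. The outcome $g$ equals $-\rho^2e_0$ on the output block and zero elsewhere.

The dependency graph is acyclic, so $A$ is nilpotent. The dimension is at most $4H+4+|\mathcal T|\le3N$. Each entry of $\Gamma$ has a denominator dividing one of $U^{3/2}$, $n^4W^{3/2}$ and $2n^6G$, all of which are integers dividing $\rho$. So the data are integers of magnitude at most $N^6$, computable in polynomial time.

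By induction, $X_t=\rho\bar X_t+\epsilon_t$, where $\epsilon_t$ is the noise accumulated along the lines. Its coordinates are independent centered Gaussians of variance at most $H$, whatever the policy. The output block of the residual is therefore

$$R_t^{\rm out}=\rho^2y_t+\rho\,\Gamma\epsilon_t,\qquad\mathbb E|\Gamma\epsilon_t|^2\le H\|\Gamma\|_F^2\le N^2. \tag{A.7}$$

The source block of $R_t$ is zero. If the actions have second moments at most $2$, the memory block has expected squared norm $O(N\rho^2)$.

*The normalizing constant.* Let $t$ be a time of the exit with interval $[0,0]$. Under the action prior, $\mathbb Ey_t=0$. Thus $R_t$ is Gaussian, its mean $\mu$ comes only from the clock pulse, and its covariance $S$ has trace polynomial in $N$. We have

$$\mathbb Ee^{-|R_t|^2/2}=\det(I+S)^{-1/2}\exp\big(-\tfrac12\mu^\top(I+S)^{-1}\mu\big).$$

Since $|\mu|\le\rho$, it follows that

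$$J_g\le N^2+\rho^2/2+O(N\log N)\le\rho^2. \tag{A.8}$$

*Yes-instances.* Draw $a_t\sim\mathcal N(\bar a_t,\rho^{-2})$, with $\bar a$ as in Proposition 2. Terminate at the first $t<H$ with $|\bar y_t|\le5n/G$, or at $H-1$ if there is none. Both $\bar a_t$ and $\bar y_t$ are functions of the observed sources, so this is a controller.

Each action costs at most $1+\log\rho$ nats. Hence

$$\mathrm{KL}(q\|p)\le N(1+\log\rho)+N^2. \tag{A.9}$$

Proposition 2 and Cauchy–Schwarz give

$$\mathbb E|\bar y_T|^2\le25n^2/G^2+\big(\mathbb E|\bar y_{H-1}|^4\,\Pr(\mathcal E^c)\big)^{1/2}\le26n^2/G^2.$$

Write $R_t=\rho^2\bar y_t+R'_t$, with $\bar y_t$ placed in the output block. The remainder consists of the memory block, the term $\rho\Gamma\epsilon_t$ and the term $\rho^2(y_t-\bar y_t)$. Since $\mathbb E|y_t-\bar y_t|^2\le N/\rho^2$, we have $\mathbb E|R'_t|^2=O(\rho^2N^2)$. Summing over $t<H$ gives $\mathbb E|R'_T|^2=O(\rho^2N^3)=O(N^9)$.

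Because $\rho^4/G^2\ge N^{10}$, equation (1) yields

$$1+J(q)\le26n^2\rho^4/G^2+O(N^9)\le\beta,\qquad\text{where }\ \beta=n^3\rho^4/G^2.$$

By Lemma 2, some stationary controller satisfies the same bound and has $\mathbb E[T+1]\le H=N/2$. It lies in $\mathcal Q_N$ by Markov's inequality.

*No-instances.* We prove the following stronger statement, valid for every termination rule:

$$\Pr(x'\text{ satisfies }\Phi)\le3/4\quad\Longrightarrow\quad D(q)\ge\rho^4n^{-19}. \tag{A.10}$$

A centered Gaussian vector $Z$ satisfies $\Pr(|Z|>r)\le2\exp(-r^2/(4\mathbb E|Z|^2))$. Since $\kappa\ge1/N$, (A.7) gives

$$\Pr\big(|\Gamma\epsilon_t|>\kappa\rho/2\ \text{ for some }t<N^{15}\big)\le2N^{15}e^{-N^2/16}.$$

Combining this with Proposition 3, there is an event of probability at least $\kappa/200$ on which $|R_t|\ge\kappa\rho^2/2$ for all $t<N^{15}$.

If $q(T\ge N^{15})\le\kappa/400$, then

$$J(q)\ge\frac12\cdot\frac\kappa{400}\cdot\frac{\kappa^2\rho^4}{4}=\frac{\kappa^3\rho^4}{3200}.$$

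Otherwise, apply data processing to the event $\{T\ge N^{15}\}$, whose prior probability is $\gamma^{N^{15}}\le e^{-\rho^4}$. This gives

$$J(q)\ge\mathrm{KL}(q\|p)\ge\frac{\kappa\rho^4}{400}-\log2\ge\frac{\kappa^3\rho^4}{3200}.$$

Since $\kappa^3=n^{-18}$, subtracting (A.8) proves (A.10). In a no-instance, its hypothesis holds for every policy.

*The gap.* Finally, $N=8n^{20}G$ and $N^\varepsilon\ge n^{2c\varepsilon}\ge n^{64}$. Therefore

$$\frac{\rho^4n^{-19}}{\beta}=\frac{G^2}{n^{22}}=\frac{N^2}{64\,n^{62}}\ge N^{2-\varepsilon}.\qquad∎$$

### A.4 Policy Size and Variants of the Objective

**Proof of Corollary 2.** Given an instance of a PSPACE language, construct the task above with $\varepsilon/2$. Merlin sends the encoding of a policy. Arthur simulates it to $N$ binary places, computes the induced play, and accepts if that play satisfies $\Phi$.

Rounding down preserves the declared values. It changes each $V_k$ by at most $N2^{-N}$, so it changes a coin only with negligible probability. Arthur's acceptance probability is thus within $0.02$ of $\Pr(x'\text{ satisfies }\Phi)$.

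In a no-instance, he accepts with probability at most $0.52$, whatever Merlin sends. In a yes-instance, the assumed controller has

$$D(q)\le O(N^{2-\varepsilon})\,\beta<N^{2-\varepsilon/2}\beta\le\rho^4n^{-19}$$

for large $n$. By (A.10), Arthur accepts its policy with probability at least $0.73$. Repetition amplifies the gap, so $\mathrm{PSPACE}\subseteq\mathrm{MA}$. ∎

**Proof of Remark 2.** Let $\gamma=1-N^{-3}$. To respect the cap, modify the yes-controller so that it also terminates independently with probability $1-\gamma$ at each step. The bound (A.9) and the bound on $R'_T$ hold for any termination rule with $T<H$. By Proposition 2, $\mathbb E|\bar y_T|^2$ increases by at most

$$N^{-3}\sum_{t<H}\mathbb E|\bar y_t|^2=O(n^2/N^2).$$

So the cost bound $\beta$ is unchanged. The averaging in Lemma 2 preserves the cap, and the lower bound already covers all controllers.

For the unregularized cost, the yes-controller has expected running cost $O(N)$. In a no-instance, Proposition 3 does not use the existence of action densities. The event $\{T\ge N^{15}\}$ incurs running cost at least $N^{15}\ge\rho^4$, which replaces the data-processing step. ∎

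### A.5 Lemmas

**Lemma 1.** *For nondegenerate Gaussians $\nu,\nu_1,\nu_2$ on the same space,*

$$1+\mathrm{KL}(\nu_1\|\nu_2)\le22\,e^{2\mathrm{KL}(\nu\|\nu_1)}\big(1+\mathrm{KL}(\nu\|\nu_2)\big).$$

*Proof.* Choose affine coordinates in which $\nu=\mathcal N(0,I)$, $\nu_1=\mathcal N(m,S)$ with $S=\operatorname{diag}(s_i)$, and $\nu_2=\mathcal N(\mu,\Lambda^{-1})$. Let $\psi(x)=x-1-\log x$, and put

$$\alpha_1=\operatorname{tr}\psi(S)+|m|^2,\qquad\alpha_2=\operatorname{tr}\psi(\Lambda)+\mu^\top\Lambda\mu=2\,\mathrm{KL}(\nu\|\nu_2).$$

Since $\psi(x)\ge(\sqrt x-1)^2$, we have $|x-1|\le\psi(x)+2\sqrt{\psi(x)}$. Applying this to eigenvalues gives

$$\|S-I\|_F\le1+2\alpha_1,\qquad\|\Lambda-I\|_F\le1+2\alpha_2.$$

Therefore

$$\begin{aligned}2\,\mathrm{KL}(\nu_1\|\nu_2)&=\operatorname{tr}\psi(S)+\operatorname{tr}\psi(\Lambda)+\operatorname{tr}[(\Lambda-I)(S-I)]+(m-\mu)^\top\Lambda(m-\mu)\\&\le\alpha_1+\alpha_2+(1+2\alpha_1)(1+2\alpha_2)+2(2+2\alpha_2)\alpha_1+2\alpha_2.\end{aligned}$$

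It follows that $1+\mathrm{KL}(\nu_1\|\nu_2)\le4(1+\alpha_1)(1+\alpha_2)$.

To bound $\alpha_1$, put $f_i=\psi(1/s_i)$ and $r_i=m_i^2/s_i$. Then $\sum_i(f_i+r_i)=2\,\mathrm{KL}(\nu\|\nu_1)$ and $e^{1+f_i}=s_ie^{1/s_i}$.

The function $se^{1/s}-e-\psi(s)$ vanishes at $1$ and has derivative $(e^{1/s}-1)(1-1/s)$, so it is nonnegative. Hence $\psi(s_i)\le e(e^{f_i}-1)$. Also $m_i^2=s_ir_i\le e^{1+f_i}(e^{r_i}-1)$.

Adding these bounds and using the superadditivity of $e^x-1$ on $[0,\infty)$,

$$\alpha_1\le e\sum_i\big(e^{f_i+r_i}-1\big)\le e\big(e^{2\mathrm{KL}(\nu\|\nu_1)}-1\big).$$

The claim follows because $8e<22$. ∎

**Lemma 2.** *For every controller $q$ with $\mathbb E_qT<\infty$, there is a stationary controller $q'$ with $J(q')\le J(q)$ and $\mathbb E_{q'}T\le\mathbb E_qT$.*

*Proof.* For a law $k$ of the decision $(a,\Delta)$, define

$$\mathcal C(s,k)=\mathrm{KL}(k\,\|\,\varphi\otimes p_\Delta)+\tfrac12\mathbb E_k\big[\Delta\,|As+Ba-g|^2\big].$$

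This cost is nonnegative and convex in $k$. By (2), $J$ is its expected sum up to termination.

Give the set of histories the finite measure $\sum_tq(T\ge t,\ \text{history at }t\in\cdot)$. Let $\mu$ be its image under the current state, so that $\mu$ has mass $\mathbb E_q[T+1]$. Let $\bar k_s$ be the conditional average of the controller's decision laws given current state $s$. By Jensen's inequality,

$$\int\mathcal C(s,\bar k_s)\,\mu(ds)\le J(q).$$

Let $q'$ use the decision law $\bar k_s$ in state $s$. Let $P$ be its state transition kernel, killed on termination. The definition of $\mu$ gives $\mu=\delta_{s_0}+\mu P$. Iterating this identity shows that the occupation measure $\mu'=\sum_{t\ge0}\delta_{s_0}P^t$ of $q'$ satisfies $\mu'\le\mu$. Integrating $1$ and $\mathcal C(s,\bar k_s)$ against these two measures proves both claims. ∎
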